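# Size, Genus, and the Communication Requirements of Exact Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ agents on each side and unrestricted preferences, finding or verifying a stable matching takes $\Omega(n^2)$ bits of communication. Durvasula asked whether higher-order structure can tell us which large markets need more communication than others. For markets in which utility is negative distance in a weighted graph, that work proposed the size and the genus of the graph as measures of structure, and related them to robustness under perturbation. We relate the same two measures to the number of bits needed for exact stability. Each agent knows only their own ranking, and computation is unrestricted.

Suppose that each side's preferences are generated by an unknown graph with at most $N$ vertices and genus at most $g$. We show that finding and verifying both take $\min\{N+g,n^2\}$ bits, up to logarithmic factors, whenever $14n\le N\le n^{4/3}(g+1)^{1/6}+n\sqrt g$. For graphs of unrestricted size, verifying takes $\tilde O(n^{3/2}\sqrt{g+1})$ bits, and both tasks take at least $n^{1-o(1)}\min\{g+1,n\}$ bits. Thus, at unrestricted size, verification saves a power of $n$ over the quadratic bound exactly when the genus is smaller than $n$ by a power of $n$. We also show that a minor-closed class of graphs permits near-linear communication if and only if it omits a planar graph. Whether a stable matching can be *found* with subquadratic communication in planar markets of unrestricted size remains open.

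## 1 Introduction

Centralized clearinghouses assign students to schools and doctors to hospitals. Many of them aim for a *stable* matching, in which no two participants would rather have each other than their assigned partners. Gale and Shapley showed that such a matching always exists and that the deferred acceptance algorithm finds one [13]. The algorithm is fast, but its input is a complete ranking from every participant. In a large market, collecting this input can be the main expense.

Results in communication complexity show that this expense cannot be avoided in general. Ng and Hirschberg proved a quadratic lower bound for queries to the rankings [22]. Segal proved one for arbitrary messages, even when the task is only to certify a given matching [24]. Gonczarowski, Nisan, Ostrovsky and Rosenbaum extended it to randomized protocols [15]. Ashlagi, Braverman, Kanoria and Shi obtained a subquadratic protocol under distributional assumptions [5]. Table 1 collects these results.

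| | Preferences | Protocol type | Cost |
|---|---|---|---|
| [22] | Unrestricted | Deterministic rank queries | $\Theta(n^2)$ queries |
| [24] | Unrestricted | Nondeterministic | $\Omega(n^2)$ bits |
| [15] | Unrestricted | Randomized | $\Omega(n^2)$ bits |
| [5] | Random, with prior knowledge | Succeeds with high probability | $\tilde O(n^{3/2})$ bits |

*Table 1. Earlier bounds for markets with $n$ agents per side.*

The worst-case bounds do not explain why two markets of the same size might need different amounts of communication. Durvasula [10] raised this question for *polarized* markets, in which utility is negative distance in a weighted graph. That paper bounds the robustness of stable matching to multiplicative errors in terms of the size and genus of the graph. It does not determine how these quantities affect the number of bits that agents must send.

In this paper we study that number. Let each side's preferences come from an unknown graph with at most $N$ vertices and genus at most $g$. We prove three main results.

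1. **A tight linear bound.** A stable matching can always be found with $\tilde O(\min\{N+g,n^2\})$ bits. This is optimal up to logarithmic factors, for finding and for verifying, when $14n\le N\le n^{4/3}(g+1)^{1/6}+n\sqrt g$. For finding by protocols in which one side speaks before the other, it is optimal for every $N\ge 14n$.
2. **A threshold at genus $n$.** However large the graphs are, stability can be verified with $\tilde O(n^{3/2}\sqrt{g+1})$ bits. Conversely, graphs of polynomial size can force $n^{1-o(1)}\min\{g+1,n\}$ bits for either task. So genus $n$ already gives nearly all the difficulty of unrestricted preferences, although the complete bipartite graph on the agents has genus $\Theta(n^2)$.
3. **A dichotomy.** Suppose the graphs have arbitrary size and come from a fixed minor-closed class. If the class omits some planar graph, both tasks take $O(n\log^2 n)$ bits. Otherwise both take $\Omega(n^{4/3})$ bits.

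Our methods connect matching theory with incidence geometry. The lower bounds reduce from set disjointness, as in [15]. The work lies in building low-genus metrics with many ties that can be broken independently. Our first construction is based on Elekes's point–line grid [11]. Fox, Pach and Suk [12] perturb incidences in a similar way to count intersection graphs. Our second construction routes each pair through the sum of its two labels, an idea from the induced matchings of Alon, Moitra and Sudakov [3].

The verification protocol rests on a new bound for the number of ways in which $n$ balls can contain $n$ points in a weighted graph of genus $g$. The set systems formed by balls in planar graphs are studied in [6, 8, 16]. A cubic shatter function gives descriptions of $\tilde O(n^{5/3})$ bits by the general counting argument in [12], and we obtain $\tilde O(n^{3/2})$. Two other lines of work address different questions. The planar metric compression of [1] concerns unweighted graphs and depends on their size. The succinct stable matching problems of [20] concern running time when a short description of the preferences is given as input.

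Section 2 defines the model. Section 3 proves the upper bound in terms of size. Section 4 shows how to turn ties in a metric into communication lower bounds, and Section 5 gives the two constructions. Section 6 proves the upper bound for verification. Section 7 interprets the results and lists open problems.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, take logarithms to base two, and assume that $n$ is large. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. Genus means orientable genus.

### 2.1 One-Sided Markets

A *profile* consists of the strict rankings that $n$ agents hold over $n$ alternatives.

**Definition 2.1 (Generating Graph).** Let $G$ be a finite connected simple graph with positive edge lengths and shortest-path metric $d$. We say that $G$ *generates* a profile if the agents and alternatives can be placed at its vertices so that agent $a$ prefers $x$ to $x'$ exactly when $d(a,x)<d(a,x')$.

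Vertices may be shared or unoccupied. This is the generating metric space of [10], applied to the profile that actually occurs. In [10] a single space must generate every profile. Under that convention the rankings are unrestricted, so the lower bounds of Table 1 apply unchanged.

### 2.2 Two-Sided Markets

A *market* has $n$ men and $n$ women, and each side holds a profile over the other. A man and a woman *block* a perfect matching $\mu$ if each prefers the other to their partner in $\mu$. The matching is *stable* if no pair blocks it.

**Definition 2.2 (Market Class).** The class $\mathcal M(n,N,g)$ consists of the markets in which each side's profile is generated by a graph with at most $N$ vertices and genus at most $g$. The two sides may use different graphs. We allow $N=\infty$.

### 2.3 Modeling the Communication Process

Each agent knows their own ranking and the market class. Agents take turns writing bits on a public board, and the output must be determined by the board. The cost of a protocol is the worst-case number of bits written. Protocols may use public randomness and err with probability at most $1/3$.

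We let $\mathrm{Find}(n,N,g)$ be the least cost of producing a stable matching on $\mathcal M(n,N,g)$. We let $\mathrm{Ver}(n,N,g)$ be the least cost of deciding whether a publicly given matching is stable.

All of our upper bounds are deterministic. All of our lower bounds hold even if one party, Alice, knows the men's graph and rankings, and another, Bob, knows the women's.

The following standard fact reduces upper bounds to counting.

**Proposition 2.3.** *Suppose agent $i$ holds $x_i$, and $(x_1,\dots,x_n)$ lies in a publicly known finite set $\mathcal F$. The agents can publish the tuple with at most $\log|\mathcal F|+n$ bits, each speaking once.*

*Proof.* Let $\mathcal F_i$ consist of the members of $\mathcal F$ that begin with $x_1,\dots,x_i$. Once $\mathcal F_{i-1}$ is public, Kraft's inequality gives a prefix code in which $x_i$ has length $\lceil\log(|\mathcal F_{i-1}|/|\mathcal F_i|)\rceil$. The logarithms telescope. ∎

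## 3 Warming Up: Communication in Terms of Size

Edge lengths are arbitrary real numbers, and a ranking can depend on very small differences between them. Even so, a sparse graph generates few profiles. The proof counts sign patterns, in the manner of Goldberg and Jerrum [14].

**Lemma 3.1.** *The number of profiles generated by graphs with at most $E$ edges is $2^{O(E\log^2E)}$.*

*Proof.* Rankings are strict, so the alternatives occupy distinct vertices. The number $V$ of vertices therefore satisfies $n\le V\le E+1$. There are $2^{O(E\log E)}$ choices of graph and placement. Fix one, and let the edge lengths vary.

Let $d_t(u,v)$ be the least length of a walk from $u$ to $v$ with at most $2^t$ edges. Whether it is finite depends only on the graph. We partition the length vectors so that, on each part, every finite $d_t(u,v)$ equals a fixed linear form. For $t=0$ one part suffices.

We have
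$$d_{t+1}(u,v)=\min_x\big(d_t(u,x)+d_t(x,v)\big).$$
On a given part, the minimizers are determined by the signs of at most $V^4$ linear forms. Any $M$ linear forms in $E$ variables have at most $(2M+1)^E$ sign patterns. So passing from $t$ to $t+1$ splits each part into at most $(2V^4+1)^E$ parts.

After $\lceil\log V\rceil$ steps we have $d_t=d$. One more split, by the signs of the differences $d(u,v)-d(u,v')$, determines the profile. ∎

**Theorem 3.2.** *Both $\mathrm{Find}(n,N,g)$ and $\mathrm{Ver}(n,N,g)$ are $O(\min\{N+g,n^2\}\log^2n)$. This is achieved by a protocol in which each agent speaks once, with the men first.*

*Proof.* If $N+g\ge n^2$, every agent publishes their ranking. Otherwise, Euler's formula shows that a generating graph has at most $3N+6g$ edges. By Lemma 3.1 and Proposition 2.3, each side can publish its whole profile within the stated cost. ∎

When $N+g=O(n)$, the average agent sends only $O(\log^2 n)$ bits, although nobody knows the graph.

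## 4 Ties and Matching Markets

In this section we develop the tools for our lower bounds. We first show that every tie which can be broken independently of the others costs a constant amount of communication. We then give a way to build graphs of small genus with many such ties.

Let $M$ and $W$ be sets of men and women. A function on $M\times W$ is *separable* if it has the form $r_m+r_w$.

**Definition 4.1 (Realizability).** Let $S$ be an integer matrix on $M\times W$ with zero set $Z$. We call $S$ *$(N,g)$-realizable* if the following holds for every $A\subseteq Z$. There are a weighted graph with at most $N$ vertices and genus at most $g$, a placement of $M\cup W$, and numbers $r_m,r_w$, such that
$$d(m,w)-r_m-r_w$$
is negative when $S(m,w)<0$ or $(m,w)\in A$, and is positive otherwise.

**Lemma 4.2.** *Suppose that $|M|=|W|\le n/2$ and that both $S$ and $-S$ are $(N,g)$-realizable. Then $\mathrm{Find}(n,N+2n,g)$ and $\mathrm{Ver}(n,N+2n,g)$ are $\Omega(|Z|)$.*

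*Proof.* Alice and Bob hold sets $A,B\subseteq Z$. Deciding whether these are disjoint takes $\Omega(|Z|)$ bits, even with randomness [17].

Give each $m\in M$ a fallback woman $m^*$, and each $w\in W$ a fallback man $w^*$. Add filler couples until each side has $n$ agents. Alice takes the graph for $S$ and $A$, chooses a large $K$, and modifies the graph as follows.

- She moves each $x\in M\cup W$ to a new vertex, attached to its old position by an edge of length $K-r_x$.
- She puts $m^*$ at a new leaf at distance $2K$ from $m$, and puts $w^*$ at the vertex of $w$.
- She puts each filler couple at its own new leaf, attached by an edge longer than $2K$.

This adds at most $2n$ vertices and preserves the genus. The women occupy distinct leaves, so a small generic change to those leaves' edges makes all rankings strict. Man $m$ ranks above $m^*$ exactly those $w\in W$ with $S(m,w)<0$ or $(m,w)\in A$. Each $w^*$ ranks $w$ first, and each filler man ranks his partner first.

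Bob builds the women's graph in the same way from $-S$ and $B$, with the sides exchanged. Then $m$ and $w$ prefer each other to their fallbacks exactly when $(m,w)\in A\cap B$.

Let $\mu_0$ match everyone to their fallback or filler partner. If $A\cap B\neq\emptyset$, then $\mu_0$ is blocked. Suppose instead that $A\cap B=\emptyset$. In a stable matching, each member of $M\cup W$ does at least as well as their fallback, who ranks them first. Doing strictly better would require a pair in $A\cap B$. So $\mu_0$ is the only stable matching.

Hence either verifying $\mu_0$ or finding any stable matching decides disjointness. ∎

We next describe the graphs. A matrix $c$ with ordered rows and columns is *Monge* if
$$c(i,j)+c(i',j')\le c(i,j')+c(i',j)\qquad(i<i',\ j<j').$$
It is *strictly Monge* if all these inequalities are strict. If rows and columns are sorted by real *positions* $x_i$ and $y_j$, then $-x_iy_j$ is Monge. It is strictly Monge when the row positions are distinct and the column positions are distinct. Adding a constant to a row or a column preserves both properties.

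**Definition 4.3 (Monge Network).** A *gate* is a Monge matrix, whose rows are its *inputs* and whose columns are its *outputs*. A *network* consists of gates arranged in layers, subject to the following conditions.

- The inputs of the first layer are the men, and the outputs of the last layer are the women.
- The outputs of each other layer are identified bijectively with the inputs of the next. Each identified pair is a *wire*.
- The wires are partitioned into *bundles*. A bundle identifies a run of consecutive outputs of one gate, in order, with a run of consecutive inputs of another.

A *route* goes from a man to a woman along wires and pays one matrix entry in each layer. We require that every pair has a route, and we write $D(m,w)$ for the cheapest cost. The *size* of the network is its total number of matrix entries.

We may add a charge to any wire, since this adds a constant to a column. The next lemma shows that the genus depends on the number of bundles, however many wires they contain. Its first step is the familiar grid representation of a Monge matrix (see [7]).

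**Lemma 4.4.** *Consider a network of size $s$ with $k$ gates and $b$ bundles. There is a weighted graph with at most $3s$ vertices and genus at most $b-k+1$ in which $d(m,w)-D(m,w)$ is constant.*

*Proof.* Replace a gate $c$ by a grid with a vertex $(i,j)$ for each entry, and the following directed edges:

- from input $i$ to $(i,1)$, with weight $c(i,1)$;
- from $(i,j)$ to $(i,j+1)$, with weight $c(i,j+1)-c(i,j)$;
- from $(i,j)$ to $(i-1,j)$, and from $(1,j)$ to output $j$, with weight zero.

A directed path from input $i$ uses only rows $i'\le i$. By the Monge inequality, each horizontal step is cheapest in row $i$. So the cheapest path to output $j$ has weight $c(i,j)$.

Draw each grid in an oriented rectangle, with its inputs in order down the left side and its outputs in order down the right side. Join the rectangles by one untwisted strip for each bundle. The result is a connected orientable surface with boundary and Euler characteristic $k-b$. Its genus is at most $b-k+1$.

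It remains to remove directions and negative weights. Let $P$ exceed every gate dimension. In layer $t$, give the inputs height $2tP$, the vertex $(i,j)$ height $(2t+1)P+j-i$, and the outputs height $(2t+2)P$. Every directed edge rises by a positive integer. Let its length be its weight plus $K$ times its rise.

For large $K$ all lengths are positive, and a shortest path from a man to a woman never uses an edge backwards. All directed paths from men to women have the same total rise. ∎

**Lemma 4.5.** *Let $S$ be an integer matrix with zero set $Z$. Suppose that a network as in Lemma 4.4 has these properties:*

1. *Its first-layer gates are strictly Monge.*
2. *$D-S-e$ is separable, for some function $e$ with $|e|<1/2$ that vanishes on $Z$.*
3. *Each pair in $Z$ has a unique cheapest route, and for any one man these routes have distinct first wires.*

*Then $S$ is $(3s,\,b-k+1)$-realizable.*

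*Proof.* By property 3, the pairs of $Z$ use distinct first-layer entries. Given $A\subseteq Z$, decrease the entry of each pair in $A$ by $\eta$, and increase the entry of each pair in $Z\setminus A$ by $\eta$. The cost of any route changes by at most $\eta$.

For small $\eta>0$ the gates remain Monge, and the pairs in $Z$ keep their cheapest routes. After the separable term is subtracted, the cheapest cost is $-\eta$ on $A$ and $\eta$ on $Z\setminus A$. Elsewhere it has the sign of $S$. Now apply Lemma 4.4. ∎

## 5 Lower Bounds on Communication

We give two networks. The first has only a constant number of vertices per tie, and shows that Theorem 3.2 is tight. The second uses many vertices in order to need very few handles. Put
$$N^*=n^{4/3}(g+1)^{1/6}+n\sqrt g.$$

**Theorem 5.1.** *For $N\ge14n$, both $\mathrm{Find}(n,N,g)$ and $\mathrm{Ver}(n,N,g)$ are*
$$\Omega\big(\min\{\min(N,N^*)+g,\ n^2\}\big).$$

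*Proof.* Fix positive integers $h,k,\ell$ with $\ell\ge16hk(k-1)$. The men are triples $(i,x,y)$ and the women are triples $(j,u,v)$, where $0\le i,j<h$, $0\le x,u<k$ and $y,v\in[\ell]$. Set
$$F=xu+4k(xj+ui),\qquad S=y-v-F.$$
Since $0\le F\le 8hk(k-1)\le\ell/2$, the zero set has $|Z|\ge h^2k^2\ell/2$.

*The network.* Fix $\sigma\in\{1,-1\}$ and a small $\varepsilon>0$. We realize $\sigma S$ with two layers.

- For each $i$ there is a first-layer gate $A_i$. Its inputs are the men $(i,x,y)$, at positions $\sigma x+\varepsilon y$.
- For each $j$ there is a second-layer gate $B_j$. Its outputs are the women $(j,u,v)$, at positions $u$.
- A bundle joins each $A_i$ to each $B_j$. It has a wire for every integer $p$ with $|p|<2k$. This wire has position $4kj+p$ in $A_i$ and position $4k\sigma i+p$ in $B_j$.

Each gate entry starts as minus the product of its two positions. To the entry of $A_i$ in row $(x,y)$ and column $(j,p)$ we then add $p^2/2+\varepsilon C$. Here $C$ is the value of the polynomial $F\cdot(4kj+u)$ at $u=p-\sigma x$.

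The term $C$ does not depend on $y$, so it cancels from the Monge inequality for two rows with the same $x$. For rows with different $x$, that inequality has slack at least $1-O(\varepsilon)$. Thus $A_i$ is strictly Monge when $\varepsilon$ is small enough.

*The cheapest routes.* The route through wire $p$ costs
$$\tfrac12(p-\sigma x-u)^2-\sigma F-\tfrac12(x^2+u^2)+\varepsilon\big(C-y(4kj+p)\big).$$
For small $\varepsilon$ the unique minimizer is $p=\sigma x+u$. There the last term equals
$$-\varepsilon S\cdot(4kj+u)-\varepsilon v(4kj+u)-\varepsilon\sigma xy.$$
So $D-\sigma S-e$ is separable, where $e=-\varepsilon S\cdot(4kj+u)$ is small and vanishes on $Z$. For a given man, the wire $(j,p)$ determines $u$, and on $Z$ it then determines $v=y-F$. Lemma 4.5 therefore applies.

The network has size at most $8h^2k^2\ell$, with $2h$ gates and $h^2$ bundles. Hence both $S$ and $-S$ are $(24h^2k^2\ell,\,(h-1)^2)$-realizable.

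*The parameters.* Let $\Lambda=\min\{N/(14n),\,n/2\}$, and choose
$$h=\big\lfloor\min\{\Lambda,\sqrt g+1\}\big\rfloor,\qquad k=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\Lambda}{h},\Big(\frac{n}{64h^2}\Big)^{1/3}\Big\}\Big\rfloor\Big\},\qquad \ell=\Big\lfloor\frac n{2hk}\Big\rfloor.$$
Then $hk\le\Lambda$ and $\ell\ge n/(4hk)$. Either $k=1$ or $64h^2k^3\le n$, so the condition on $\ell$ holds. The graphs in Lemma 4.2 have at most $12nhk+2n\le N$ vertices and genus at most $g$. That lemma gives the lower bound
$$\Omega(nhk)=\Omega(\min\{N,N^*,n^2\}).$$

Finally, for $g\ge1$ let $t=\lfloor\min\{\sqrt g,n/2\}\rfloor$. The graph $K_{t,t}$ with edge lengths in $\{1,2\}$ shows that the $t\times t$ zero matrix is $(2t,g)$-realizable. This gives the lower bound $\Omega(\min\{g,n^2\})$. The larger of the two bounds proves the theorem. ∎

Together with Theorem 3.2, this determines the communication requirement in the stated range.

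**Corollary 5.2.** *If $14n\le N\le N^*$, then $\mathrm{Find}(n,N,g)$ and $\mathrm{Ver}(n,N,g)$ are both $\tilde\Theta(\min\{N+g,n^2\})$.*

In this range, a vertex and a handle each cost about one bit. The planar case also identifies the minor-closed classes that permit near-linear communication.

**Corollary 5.3.** *Fix a minor-closed class $\mathcal C$. Consider the markets in which both sides are generated by graphs in $\mathcal C$, of any size. If $\mathcal C$ omits a planar graph, then finding and verifying take $O_{\mathcal C}(n\log^2n)$ bits. Otherwise both take $\Omega(n^{4/3})$ bits.*

*Proof.* The second claim is Theorem 5.1 with $g=0$.

In the first case, the graphs in $\mathcal C$ have treewidth at most some constant $\tau$ [23]. We shrink such a graph by a standard argument (compare [18]). In a rooted tree decomposition, mark one bag containing each of the $2n$ participants. Close the marked set under least common ancestors, which leaves at most $4n$ marked bags.

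Take the union of each marked bag with its nearest marked proper ancestor, if it has one. Join every two vertices of this union by an edge whose length is their original distance. The new graph has $O(\tau^2n)$ edges. A shortest path between two participants meets, in order, the marked bags on the tree path between their bags. So their distance is preserved. Now apply Lemma 3.1 and Proposition 2.3. ∎

We turn to the second network. The first one spends a bundle on every pair of groups. To avoid this, we route pairs through a butterfly, changing one coordinate of a label at a time. Large charges on the bundles select the sequence of gates. Much smaller quadratic charges select a wire within each bundle, and keep each man's routes apart. The main step is to cancel the effect of these small charges on the ties.

**Theorem 5.4.** *There is a constant $c$ such that, for all $g\ge 0$ and $N\ge n^c$, both $\mathrm{Find}(n,N,g)$ and $\mathrm{Ver}(n,N,g)$ are at least*
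$$n\cdot\min\{g+1,n\}\cdot2^{-O(\sqrt{\log n})}.$$

*Proof.* Fix integers $q\ge2$ and $T,\ell\ge1$, and let $Q=\{0,\dots,q-1\}$. The men are pairs $(a,y)$ and the women are pairs $(b,v)$, with $a,b\in Q^T$ and $y,v\in[\ell]$. Let $\rho$ be the most frequent value of $\langle a,b\rangle$, and put
$$S=\rho-\langle a,b\rangle+Tq^2(y-v).$$
The zero set consists of the pairs with $y=v$ and $\langle a,b\rangle=\rho$. Hence $|Z|\ge\ell q^{2T}/(Tq^2)$. We fix $\sigma\in\{1,-1\}$ and realize $\sigma S$.

*The gates.* Let $Q'=\sigma Q+Q$, which has $2q-1$ elements. There are layers $0,\dots,2T$. For $0\le t\le T$, the gates of layer $t$ and those of layer $2T-t$ are labelled by $(Q')^t\times Q^{T-t}$. Man $(a,y)$ is an input of gate $a$ in layer $0$. Woman $(b,v)$ is an output of gate $b$ in layer $2T$.

Step $s$ leads from layer $s-1$ to layer $s$. For $t\in[T]$, coordinate $t$ is *active* in steps $t$ and $2T+1-t$. Two gates in consecutive layers are joined by a bundle if their labels agree outside the active coordinate. There are at most $2T(2q)^{T+1}$ bundles.

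The gates on a route from $a$ to $b$ are determined by its middle gate $z\in(Q')^T$. The route passes through
$$(z_1,\dots,z_t,a_{t+1},\dots,a_T)\quad\text{for }t=0,\dots,T,$$
and then through
$$(z_1,\dots,z_t,b_{t+1},\dots,b_T)\quad\text{for }t=T-1,\dots,0.$$

*The wires and costs.* Each bundle has a wire for every $\xi$ in a finite set $\Xi\subset(-\frac12,\frac12)$, chosen below. Suppose the bundle changes the active coordinate from $o$ to $o'$. Then wire $\xi$ has position $o'+\xi$ as an output and position $o+\xi$ as an input. With these positions, every bundle is consecutive and in the same order at both ends. Man $(a,y)$ has position $y$, and all women have position $0$.

Each gate entry is $-\varepsilon$ times the product of its two positions, so the first layer is strictly Monge. We charge wire $\xi$ the amount $\varepsilon\kappa\xi^2/2$, where $\kappa$ is large. We also charge every wire in step $t$ the amount $z_t^2/2-\sigma a_tz_t$, and every wire in step $2T+1-t$ the amount $-b_tz_t$. These last two amounts depend only on the bundle.

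Suppose a route uses wires $\xi=(\xi_1,\dots,\xi_{2T})$, and step $s$ changes $o_s$ to $o'_s$. With $o_0=y$ and $\xi_0=0$, its cost is
$$\tfrac12\|z-\sigma a-b\|^2-\tfrac12\|\sigma a+b\|^2+\varepsilon P(\xi),\tag{1}$$
where
$$P(\xi)=\frac\kappa2\sum_{s=1}^{2T}\xi_s^2-\sum_{s=0}^{2T-1}(o_s+\xi_s)(o'_{s+1}+\xi_{s+1}).$$

*Separating the routes.* Take $z=\sigma a+b$. Let $J$ be the adjacency matrix of a path on $2T$ vertices. Put $f_s=o_{s-1}+o'_{s+1}$, with $o'_{2T+1}=0$. For $\kappa>2$, the function $P$ has the unique real minimizer
$$\xi^*=(\kappa I-J)^{-1}f=\sum_{r\ge0}\kappa^{-r-1}J^rf.$$

Fix a man, and let $b$ and $\tilde b$ first differ in coordinate $t$. If $t=1$, their routes have different first bundles. If $t\ge2$, their vectors $f$ first differ in coordinate $t-1$. The two values of $\xi^*_1$ then differ by
$$(b_t-\tilde b_t)\kappa^{-(t-1)}+O(\kappa^{-t}).$$
Choose $\kappa$ so large that all these differences are nonzero and all coordinates of all minimizers lie in $(-\frac12,\frac12)$. Let $\Xi$ be the set of those coordinates. For a given man, different labels $b$ now have different first wires.

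*Restoring the ties.* When $z=\sigma a+b$, the numbers $o_s$ and $o'_s$ are linear in $(a,b,y)$. So $P(\xi^*)$ is a quadratic form in $(a,b,y)$. Its nonseparable monomials have the form $a_ib_j$ or $yb_j$. For the first kind, we use
$$a_ib_j=\begin{cases}a_iz_j-\sigma a_ia_j,&i\ge j,\\ \sigma z_ib_j-\sigma b_ib_j,&i<j.\end{cases}$$
If $i\ge j$, the bundle used in step $j$ determines $a_iz_j$. If $i<j$, the bundle used in step $2T+1-i$ determines $z_ib_j$.

We can therefore cancel every monomial $a_ib_j$ of $\varepsilon P(\xi^*)$, up to separable terms, by adding charges of order $\varepsilon$ to whole bundles. These charges do not affect which wires are best within the bundles.

The monomials of the second kind sum to $y\lambda(b)$ for a linear form $\lambda$. We write this as $v\lambda(b)+(y-v)\lambda(b)$, where the first summand depends only on the woman.

Now choose $\varepsilon$ small. The first term of (1) forces $z=\sigma a+b$, so the unique cheapest route uses the wires $\xi^*$. The second term of (1) differs from $\sigma S$ by a separable function. Hence $D-\sigma S-e$ is separable, where $e=\varepsilon(y-v)\lambda(b)$ is small and vanishes on $Z$. On $Z$, the man and the label $b$ determine the woman. So Lemma 4.5 applies, with genus at most $2T(2q)^{T+1}$.

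*The parameters.* Let $\gamma=\min\{g,n\}$. If $\gamma$ is bounded by a constant, Theorem 5.1 suffices. Otherwise take
$$T=\lfloor\sqrt{\log\gamma}\rfloor,\qquad q=\Big\lfloor\tfrac12\big(\gamma/(2T)\big)^{1/(T+1)}\Big\rfloor,\qquad\ell=\Big\lfloor\frac n{2q^T}\Big\rfloor.$$
The genus is at most $\gamma$. Also $q=2^{O(\sqrt{\log\gamma})}$ and $q^{T+1}\ge\gamma/(2T\cdot4^{T+1})$. Therefore
$$|Z|\ge\frac{nq^T}{4Tq^2}\ge n\gamma\,2^{-O(\sqrt{\log\gamma})}.$$
Since $|\Xi|\le2Tn^2$, the network has size polynomial in $n$. Lemma 4.2 completes the proof. ∎

The restriction $N\le N^*$ in Corollary 5.2 can be dropped for finding if interaction is limited, as it is in the protocol of Theorem 3.2.

**Theorem 5.5.** *Let $N\ge14n$. Among protocols in which all men finish speaking before any woman speaks, the least cost of finding a stable matching on $\mathcal M(n,N,g)$ is $\tilde\Theta(\min\{N+g,n^2\})$.*

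The proof is in Appendix A.

## 6 Upper Bounds on Verification

Theorem 5.5 shows that a planar profile can contain $\Omega(n^2)$ bits. To verify a matching, however, we only need the set of women that each man prefers to his partner. These sets are balls, and we show that they have a short joint description regardless of the size of the graph.

There are two steps. First we use the topology of the surface to trap each ball between two nearly equal sets from a small family. Then we describe the remaining entries by applying the same argument with the two sides exchanged.

A zero–one matrix is a *threshold matrix of genus $g$* if its rows and columns can be given vertices $x_i,x_j$ in a weighted graph of genus at most $g$, and real numbers $r_i,r_j$, so that entry $(i,j)$ is $1$ exactly when
$$d(x_i,x_j)<r_i+r_j.$$
This class is closed under transposition and under taking submatrices. We identify a row with the set of columns in which it is $1$.

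Fix such a representation, and put $h_j(x)=d(x,x_j)-r_j$ for each column $j$. After decreasing the $r_j$ by small generic amounts, we may assume that the values $h_j(x)$ are distinct at every vertex $x$. Row $i$ is then an initial segment of the columns sorted by $h_j(x_i)$. For a column $a$, which we call an *anchor*, define
$$S_a(x)=\{j:h_j(x)<h_a(x)\}.$$
Take a shortest-path tree $T_a$ rooted at $x_a$. List the vertices in depth-first preorder. At each vertex, visit the children in the rotation order of the embedding, starting after the parent edge (or anywhere, at the root).

We say that two elements *alternate $t$ times* in a sequence of sets if there is a subsequence of $t$ sets, each containing exactly one of the two, in which consecutive sets contain different ones.

**Lemma 6.1.** *In the sequence of sets $S_a(x)$, taken in preorder, no two columns alternate more than $4g+3$ times.*

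*Proof.* Column $a$ lies in none of the sets, so consider columns $j,j'\ne a$. Suppose that vertices $u_1,\dots,u_{2t}$ occur in preorder, with
$$h_j(u_i)<h_a(u_i)<h_{j'}(u_i)\ \text{ for odd }i,\qquad h_{j'}(u_i)<h_a(u_i)<h_j(u_i)\ \text{ for even }i.$$
It suffices to show that $t\le2g+1$.

By the triangle inequality, if $h_b(x)<h_c(x)$, then $h_b<h_c$ along every shortest path from $x_b$ to $x$. Partition the vertices into $V_a,V_j,V_{j'}$ according to which of the three functions is smallest. Each nonempty part is then connected, and $V_a$ is closed under taking ancestors in $T_a$.

For odd $i$, the tree path to $u_i$ avoids $V_{j'}$ and ends in $V_j$. For even $i$, it avoids $V_j$ and ends in $V_{j'}$. In particular, the root lies in $V_a$. Let $e_i$ be the edge on which the path to $u_i$ leaves $V_a$.

The subtrees hanging from $V_a$ are disjoint intervals of the preorder, and $e_i\ne e_{i+1}$. So $e_1,\dots,e_{2t}$ are distinct and occur in this cyclic order around the subtree $T_a[V_a]$.

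Contract that subtree, contract spanning trees of $V_j$ and $V_{j'}$, and delete all remaining edges except the $e_i$. We obtain a connected multigraph with three vertices, $2t$ edges, and a rotation system of genus at most $g$. Around the first vertex, the edges lead alternately to the other two. Every face therefore has length at least four, so there are at most $t$ faces. Euler's formula gives $2-2g\le3-2t+t$. ∎

Call a family of subsets of $[k]$ *$\Delta$-connected* if it contains $\emptyset$ and $[k]$, and any two members are linked by a chain of members in which consecutive sets differ in at most $3\Delta$ elements. A union of such families is again $\Delta$-connected. By listing differences along a spanning tree rooted at $\emptyset$, we can describe such a family $\mathcal L$ with $O(\Delta\log(2k)+\log|\mathcal L|)$ bits per member.

The next lemma is a combinatorial version of cutting an arrangement along its levels [21]. The connection between bounded alternation and arrangements of curves appears in [2].

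**Lemma 6.2.** *Suppose that no two elements alternate more than $t\ge 1$ times in a sequence of subsets of $[k]$, and let $\Delta\in[k]$. There is a $\Delta$-connected family of $O(tk^2/\Delta^2)$ sets with the following property. Every set $X$ in the sequence satisfies $L\subseteq X\subseteq U$ for members $L,U$ whose sizes are within $2\Delta$ of $|X|$.*

*Proof.* Maintain an ordering of $[k]$. For each set in turn, move its elements to the front, preserving the order within the set and within its complement. Each pair changes order at most $t$ times. The whole process can therefore be carried out by at most $tk^2$ adjacent transpositions. Each transposition changes exactly one prefix set, by exchanging one element.

Choose a residue modulo $\Delta$ so that the prefixes whose lengths have this residue change at most $tk^2/\Delta$ times in total. Mark these lengths, together with $0$ and $k$.

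For each marked length, divide the history of its prefix into as few periods as possible, with at most $\Delta$ changes in each. Consecutive periods share their boundary state. There are $O(tk^2/\Delta^2)$ periods in total. For each period, put the union and the intersection of its prefixes into the family.

These two sets differ from any prefix in their period by at most $\Delta$ elements. Comparing consecutive periods, and comparing the first periods of consecutive marked lengths, shows that the family is $\Delta$-connected.

Each $X$ is a prefix at some moment. At that moment it lies between two marked prefixes whose lengths are within $\Delta$ of $|X|$. Take $L$ to be the intersection for the shorter one and $U$ to be the union for the longer one. ∎

From now on we write $\Gamma=g+1$.

**Lemma 6.3.** *Let $p,k,\Gamma\le n$ and $\Delta\in[k]$. Every $p\times k$ threshold matrix of genus $g$ has a $\Delta$-connected family of $O(\Gamma(k/\Delta)^3\log n)$ sets such that each row $R$ satisfies*
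$$L\subseteq R\subseteq U,\qquad|U\setminus L|\le6\Delta$$
*for some members $L,U$.*

*Proof.* For a row $R$ located at $x$, sort the columns by $h_j(x)$. Consider the last $\Delta$ columns of $R$ and the first $\Delta$ columns outside $R$, whenever there are that many. Over all rows this gives at most $2p$ sets of size $\Delta$. By random sampling, some set of $O((k/\Delta)\log n)$ anchors meets all of them. Apply Lemmas 6.1 and 6.2 to each anchor, and take the union of the families.

If an anchor $a$ is among the last $\Delta$ columns of $R$, then $S_a(x)\subseteq R$ and $|S_a(x)|\ge|R|-\Delta$. So some member $L\subseteq R$ has $|L|\ge|R|-3\Delta$. If $|R|<\Delta$, we take $L=\emptyset$.

In the same way, an anchor among the first $\Delta$ columns outside $R$ gives a member $U\supseteq R$ with $|U|\le|R|+3\Delta$. If fewer than $\Delta$ columns lie outside $R$, we take $U=[k]$. ∎

We now carry out the second step. Cutting a problem into pieces and applying a dual bound to each piece follows the pattern of Clarkson et al. [9]. The difficulty here is that there may be many more pairs $(L,U)$ than sets. We handle this with a greedy spanner [4].

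**Theorem 6.4.** *The number of $n\times n$ threshold matrices of genus $g$ is $2^{O(n^{3/2}\sqrt{g+1}\log^3n)}$. Consequently,*
$$\mathrm{Ver}(n,\infty,g)=O\big(n^{3/2}\sqrt{g+1}\,\log^3n\big).$$
*The protocol works even if the women's preferences are arbitrary.*

*Proof.* We may assume that $\Gamma\le n$, since $n^2$ bits always describe the matrix.

*A first estimate.* Consider a $p\times k$ threshold matrix with $p,k\le n$. We describe it by giving the family of Lemma 6.3 and then, for each row $R$, the name of $L$ and the elements of $R\setminus L$. This takes $O((\Gamma k^3/\Delta^2+p\Delta)\log^2n)$ bits. If $\Gamma\le p$, choose $\Delta=\lceil k(\Gamma/p)^{1/3}\rceil$. If $\Gamma>p$, list all $pk$ entries instead. In both cases the length is
$$O\big((\Gamma^{1/3}p^{2/3}k+p)\log^2n\big).\tag{2}$$

*Covering the uncertain entries.* Now apply Lemma 6.3 to an $n\times n$ matrix, with $\Delta=\lceil\Gamma^{1/4}n^{3/4}\rceil$. Let $\nu$ be the size of the resulting family $\mathcal L$. Each row with $L\neq U$ defines an edge $\{L,U\}$ on the vertex set $\mathcal L$.

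Go through these edges, keeping an edge unless its ends are already joined by a path of at most $2\log\nu+2$ kept edges. The kept graph has no cycle of length at most $2\log\nu+2$. Every graph of minimum degree three on at most $\nu$ vertices has such a cycle. So every subgraph of the kept graph has a vertex of degree at most two, and at most $2\nu$ edges are kept.

For a kept edge $e$, let $C_e$ be the difference between its two ends, so that $|C_e|\le6\Delta$. Each row has a path of $O(\log n)$ kept edges from its $L$ to its $U$. Every column in $U\setminus L$ changes membership somewhere along this path. Hence the row agrees with $L$ outside the sets $C_e$ on its path.

*The description.* We list $\mathcal L$, the kept edges, and each row's set $L$ and path. For each kept edge $e$, let $p_e$ be the number of rows whose paths use $e$. We also describe the submatrix on these rows and the columns $C_e$. Together these data determine the matrix.

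We describe each submatrix by applying (2) to its *transpose*, which has at most $6\Delta$ rows and $p_e$ columns. This takes
$$O\big((\Gamma^{1/3}\Delta^{2/3}p_e+\Delta)\log^2n\big)$$
bits. We have $\sum_ep_e=O(n\log n)$ and $\nu=O(\Gamma(n/\Delta)^3\log n)$. The total length is therefore
$$O\Big(\Big(\frac{\Gamma n^3}{\Delta^2}+\Gamma^{1/3}\Delta^{2/3}n\Big)\log^3n\Big)=O\big(n^{3/2}\sqrt\Gamma\,\log^3n\big).$$

*The protocol.* Given a matching $\mu$, let row $m$ be the set of women whom $m$ prefers to $\mu(m)$. This is a threshold matrix, with $r_m=d(m,\mu(m))$ and $r_w=0$. Each man knows his own row, so the men can publish the matrix by Proposition 2.3. Each woman then writes one bit, saying whether she belongs to a blocking pair. ∎

Combining this with Theorem 5.4 locates the threshold.

**Corollary 6.5.** *Let $g=\lfloor n^\theta\rfloor$ for a fixed $\theta\ge0$. If $\theta<1$, then $\mathrm{Ver}(n,\infty,g)=O(n^{2-c})$ for some $c>0$. If $\theta\ge1$, then both $\mathrm{Ver}(n,\infty,g)$ and $\mathrm{Find}(n,\infty,g)$ are at least $n^{2-o(1)}$.*

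Thus a designer who knows only that one side's preferences follow distances in some planar network can check stability with $\tilde O(\sqrt n)$ bits per agent on average. If the agents lie along the boundary of the network, the same method gives the exact exponent.

**Theorem 6.6.** *Suppose that each side is generated by a plane graph, of any size, with all $2n$ participants on one face. On this class of markets, the least cost of verification is $\tilde\Theta(n^{4/3})$.*

The proof is in Appendix B.

## 7 Commentary and Open Problems

We have shown that the two structural quantities proposed in [10] govern the number of bits needed for exact stability. Table 2 summarizes the bounds.

| Generating graphs | Task | Lower bound | Upper bound |
|---|---|---|---|
| $14n\le N\le N^*$, genus $g$ | Find or verify | $\min\{N+g,n^2\}$ | $\min\{N+g,n^2\}$ |
| $N\ge14n$, genus $g$ | Find, men speaking first | $\min\{N+g,n^2\}$ | $\min\{N+g,n^2\}$ |
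| Any size, planar, one face | Verify | $n^{4/3}$ | $n^{4/3}$ |
| Any size, genus $g\le n$ | Verify | $N^*+n^{1-o(1)}g$ | $n^{3/2}\sqrt{g+1}$ |
| Any size, genus $g\le n$ | Find | $N^*+n^{1-o(1)}g$ | $n^2$ |
| Any size, genus $g\ge n$ | Find or verify | $n^{2-o(1)}$ | $n^2$ |

*Table 2. Bits required, ignoring constant and logarithmic factors. Here $N^*=n^{4/3}(g+1)^{1/6}+n\sqrt g$.*

These results point in a different direction from the robustness bounds of [10], where a simple generating space makes a market fragile. The two findings are consistent. Robustness measures how accurately agents must know their own utilities, while our bounds measure how much they must say once they know their rankings. A small graph may produce nearly equal utilities, but it also makes different agents' rankings highly redundant.

The main problem we leave open is whether *finding* has the same threshold as verifying. For planar markets of unrestricted size, we know only that its cost lies between $\Omega(n^{4/3})$ and $\tilde O(n^2)$. By Theorem 5.5, a subquadratic protocol would need interaction between the two sides.

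A second problem is to determine the exact cost of verification below the threshold. For planar graphs of unrestricted size, the exponent lies between $4/3$ and $3/2$.

Finally, the codes in Proposition 2.3 are defined by counting all consistent inputs, and we do not know how to compute them efficiently. Protocols with comparable communication and polynomial running time would be of more direct use to market designers.

## A Proof of Theorem 5.5

The upper bound is Theorem 3.2, and Theorem 5.1 gives the lower bound $\Omega(\min\{g,n^2\})$. It remains to prove $\Omega(\min\{N,n^2\})$ with planar graphs. We reduce from the index problem. If Alice holds $s$ bits, and Bob must recover a bit of his choice from a single message, then the message needs $\Omega(s)$ bits, even with randomness [19].

Let $t=\lfloor\min\{N/(3n),n/2\}\rfloor$, so that $t\ge4$. The matrix $c(y,v)=(y-v)^2$ on $[t]\times[t]$ is strictly Monge. It has $\Omega(t^2)$ ties of the form $c(y,y-j)=c(y,y+j)$, and no entry belongs to two of them. Small perturbations can break these ties arbitrarily while keeping the matrix Monge.

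Alice takes $\lfloor n/(2t)\rfloor$ copies of this gate and encodes $\Omega(nt)$ bits in their ties. She turns each copy into a planar graph by Lemma 4.4. She then joins the copies in a chain by very long edges between grid vertices. We call the agents in these copies *core* agents.

Alice puts one of the remaining men, $w^*$, at the vertex of each core woman $w$. Any other men are placed arbitrarily. Each remaining woman gets a new leaf attached by a very long edge. The graph is planar and has at most $3nt/2+n\le N$ vertices. All women occupy distinct leaves, so a further, smaller perturbation makes all rankings strict.

Suppose Bob wants to know whether the core man $m$ prefers $w$ or $w'$, where these two women form one of his ties. Bob uses a star with distinct edge lengths and one man at each leaf. He puts $w$ and $w'$ at the leaf of $m$, every other core woman $u$ at the leaf of $u^*$, and the remaining women anywhere.

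Each such pair $u,u^*$ rank each other first, so they are matched in every stable matching. Both $w$ and $w'$ rank $m$ first, so $m$ does at least as well as the one he prefers. Every woman he ranks above both is a core woman $u$, who is matched to $u^*$. Hence $m$ is matched to his favorite among $w$ and $w'$, which reveals the desired bit.

In a protocol where the men speak first, their part of the board is a single message from Alice to Bob. It must therefore have $\Omega(nt)=\Omega(\min\{N,n^2\})$ bits. ∎

## B Proof of Theorem 6.6

For the lower bound, take $g=0$ in Theorem 5.1, so that $h=1$. The two gates and their single bundle form a disc with all men and women on its boundary. The additions in Lemma 4.2 can be drawn in the outer face. So the bound $\Omega(n^{4/3})$ holds on this class.

For the upper bound, it suffices to describe the men's threshold matrix with $\tilde O(n^{4/3})$ bits. First record the order of the $2n$ participants around the face, and bisect this list recursively. Every man–woman pair is separated by exactly one bisection. This divides the matrix into blocks whose men and women lie on disjoint arcs. At depth $i$ there are $O(2^i)$ blocks, each of dimension $O(n/2^i)$.

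In a plane graph, two paths whose endpoints interleave on a face must meet. So the distances in each block form a Monge matrix when the two arcs are read in opposite directions. For two columns $j,j'$, the difference $h_j-h_{j'}$ is then monotone down the rows. Hence two columns alternate at most twice in the sequence of rows. The same holds for submatrices and their transposes.

We may therefore apply Lemma 6.2 directly to the rows. It gives the conclusion of Lemma 6.3 with only $O(k^2/\Delta^2)$ sets. We now repeat the proof of Theorem 6.4. With $\Delta=\lceil k/\sqrt p\,\rceil$, the first estimate becomes
$$\tilde O(k^2/\Delta+p\Delta)=\tilde O(k\sqrt p+p).$$
For a block of dimension at most $s$, the final description has length $\tilde O(s^2/\Delta+s\sqrt\Delta)$. Taking $\Delta=\lceil s^{2/3}\rceil$ gives $\tilde O(s^{4/3})$. If the block has fewer than $\Delta$ columns, the first estimate applied to its transpose gives the same bound.

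Summing over the blocks gives
$$\sum_i2^i\,\tilde O\big((n/2^i)^{4/3}\big)=\tilde O(n^{4/3}).$$
The protocol of Theorem 6.4 now applies. ∎
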